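# Hypergraph Optimization Problems: A Short Proof that the Objective Function is Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pekeč showed that a local, normalized, complete and separable objective function, defined on the proper subsets of a set of $n\ge 2$ weighted elements, has optimal solutions independent of the unit of measurement exactly when it is linear in the weights. We prove this theorem in a few lines, by tying a set with one element outside it and letting the weights shrink to zero. The proof does not use completeness, and it uses separability only to obtain differentiability at the origin.

## 1 Introduction

A linear 0-1 programming problem asks for a feasible subset of $[n]=\{1,\dots,n\}$ with the largest total weight. If the sum of the weights is replaced by an arbitrary rule of evaluation, the problem becomes

$$\max\{f_S(\mathbf w): S\in\mathcal H\}. \tag{1}$$

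Here $\mathbf w\in\mathbf R^n$ lists the weights, the **hypergraph** $\mathcal H$ lists the feasible sets, and the **objective function** is a family $P=\{f_S:\mathbf R^n\to\mathbf R\}$ with one member for each $S\subset[n]$. As in Pekeč's report [3], the set $[n]$ is never feasible, so $S\subset[n]$ always denotes a proper subset, possibly empty. We take $n\ge2$, so that singletons are proper subsets. This is implicit in [3].

Pekeč asked which objective functions give answers that survive a change in the unit of the weights. His requirement is the following.

**Invariance under Linear Scaling (ILS).** For every nonempty family $\mathcal H$ of proper subsets of $[n]$, every $\mathbf w$ and every $\lambda>0$, problem (1) has the same optimal sets at $\mathbf w$ and at $\lambda\mathbf w$.

**Remark.** In the language of measurement theory, (ILS) says that optimality is *meaningful* for data on a ratio scale. Roberts [5] studies meaningfulness in combinatorial optimization. Bosi, Sbaiz and Zuanon [1] consider a related requirement for ordinal and interval data.

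Four further properties enter the characterization.

**Locality (L).** The function $f_S$ does not depend on $w_j$ when $j\notin S$. Equivalently, $\partial f_S/\partial w_j=0$ for such $j$.

**Normality (N).** For all $j$ and $\mathbf w$, we have $f_{\{j\}}(\mathbf w)=w_j$.

**Completeness (C).** If $S\ne\emptyset$, then $f_S$ takes every real value.

**Separability (S).** For all $S$ and $i$, there is a function $g_{S,i}\in C^1(\mathbf R)$ with $\frac{\partial f_S}{\partial w_i}(\mathbf w)=g_{S,i}(w_i)$ for all $\mathbf w$.

The proof in [3] consists of a proposition and four lemmas. It transfers homogeneity between disjoint sets, and then between overlapping sets, using (C). It then derives Euler's homogeneity relation, differentiates it, and solves the resulting differential equation. Pekeč returned to the subject in [4]. We have not been able to consult that paper, so our comparisons are with [3].

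Our proof keeps one idea from [3, Proposition 2 and Lemma 3]: a tie between two disjoint sets persists under scaling. A similar step is familiar for idempotent aggregation functions (see the survey [2]). We combine it with the standard calculus argument that a function homogeneous of degree one equals its differential at the origin, if that differential exists (see, e.g., [6]). Neither ingredient is new. Our observation is that one explicit tie, followed by this argument, replaces the whole chain of lemmas.

**Theorem 1 (Pekeč [3]).** *Let $n\ge2$, and let $P$ satisfy* (L), (N), (C) *and* (S). *Then* (ILS) *holds if and only if, for each $S\subset[n]$, there are constants $C_{S,i}$ such that*

$$f_S(\mathbf w)=\sum_{i\in S}C_{S,i}\,w_i\qquad\text{for all }\mathbf w\in\mathbf R^n. \tag{2}$$

## 2 Proof of the Theorem

The plan is to give an element outside $S$ the weight $f_S(\mathbf w)$, so that it ties with $S$, and then to follow the tie down to the origin.

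**Proof of Theorem 1:** If (2) holds, then scaling $\mathbf w$ by $\lambda>0$ multiplies every value $f_S(\mathbf w)$ by $\lambda$, so (ILS) holds.

Conversely, assume (ILS). Fix $S\subset[n]$ and $j\notin S$. By (S), the partial derivatives of $f_S$ are continuous, so $f_S$ is differentiable at $\mathbf 0$. Put $C_{S,i}=\frac{\partial f_S}{\partial w_i}(\mathbf 0)$, which is zero for $i\notin S$ by (L).

Let $\mathbf w\in\mathbf R^n$. By (L), replacing $w_j$ with the number $f_S(\mathbf w)$ changes neither side of (2), so we may assume that $w_j=f_S(\mathbf w)$. By (N), both members of $\mathcal H=\{S,\{j\}\}$ are then optimal at $\mathbf w$. By (ILS), both are optimal at $\lambda\mathbf w$, that is,

$$f_S(\lambda\mathbf w)=\lambda w_j=\lambda f_S(\mathbf w)\qquad\text{for all }\lambda>0. \tag{3}$$

Letting $\lambda\downarrow0$ gives $f_S(\mathbf 0)=0$. Therefore

$$f_S(\mathbf w)=\lim_{\lambda\downarrow0}\frac{f_S(\lambda\mathbf w)-f_S(\mathbf 0)}{\lambda}=\sum_{i\in S}C_{S,i}\,w_i .\qquad\blacksquare$$

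## 3 Discussion

The proof never uses (C), and it uses (S) only for differentiability at $\mathbf 0$. It therefore establishes a stronger statement.

**Theorem 2.** *Let $n\ge2$, let $P$ satisfy* (L) *and* (N), *and let every $f_S$ be differentiable at $\mathbf 0$. Then* (ILS) *holds if and only if every $f_S$, $S\subset[n]$, has the form* (2).

In particular, separability follows from (ILS) and the hypotheses of Theorem 2. The role of (S) is illustrated in [3] by the functions $f_S(\mathbf w)=(\sum_{i\in S}w_i^p)^{1/p}$ with $p$ odd. For $p\geq3$ and $|S|\ge2$, they escape Theorem 2 only because they are not differentiable at the origin.

The exclusion of $[n]$ made in [3] cannot simply be dropped. Take $n=2$, $f_\emptyset=0$, $f_{\{j\}}(\mathbf w)=w_j$, and adjoin

$$f_{\{1,2\}}(\mathbf w)=\tfrac12(w_1+w_2)+\tfrac14(\cos w_1-\cos w_2).$$

Since $|\cos w_1-\cos w_2|\le\min\{|w_1-w_2|,|w_1+w_2|\}$, this function compares with each of $0$, $w_1$ and $w_2$ exactly as $\frac12(w_1+w_2)$ does. So the enlarged family has all five properties, although $f_{\{1,2\}}$ is not linear.

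Pekeč also considers a variant without (N), and asks whether smoothness can be avoided there. Call $f$ **$r$-homogeneous** if $f(\lambda\mathbf w)=\lambda^rf(\mathbf w)$ for all $\mathbf w$ and all $\lambda>0$. For $r>0$, smoothness can be avoided if positive and negative weights are allowed different coefficients. We replace (S) with its consequence that each $f_S$ is a sum of functions of one variable, and we write $t^\pm=\max\{\pm t,0\}$.

**Theorem 3.** *Let $n\ge2$ and $r>0$. Let $P$ satisfy* (L), *and let each $f_S$ be a sum of functions of one variable. Suppose that some $f_{S_0}$ is $r$-homogeneous, and that $f_{S_0},f_{\{1\}},\dots,f_{\{n\}}$ all have range $V=\bigcup_{T\subset[n]}f_T(\mathbf R^n)$. Then* (ILS) *holds if and only if, for each $S\subset[n]$, there are constants $A_{S,i}$ and $B_{S,i}$ such that*

$$f_S(\mathbf w)=\sum_{i\in S}\Big(A_{S,i}(w_i^+)^r+B_{S,i}(w_i^-)^r\Big)\qquad\text{for all }\mathbf w\in\mathbf R^n. \tag{4}$$

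**Proof:** Under (4), scaling multiplies all values by $\lambda^r$, so (ILS) holds.

Conversely, assume (ILS). We use the tie in the general form of [3, Lemma 3]. Suppose that $f_U$ is $r$-homogeneous with range $V$, and that $T\cap U=\emptyset$. Given $\mathbf w$, change its coordinates in $U$ so that $f_U(\mathbf w)=f_T(\mathbf w)$. By (L), this is possible and affects neither $f_T(\mathbf w)$ nor $f_T(\lambda\mathbf w)$. Applying (ILS) to $\{T,U\}$ gives

$$f_T(\lambda\mathbf w)=f_U(\lambda\mathbf w)=\lambda^rf_U(\mathbf w)=\lambda^rf_T(\mathbf w),$$

so $f_T$ is $r$-homogeneous. Thus homogeneity passes from $S_0$ to a singleton outside $S_0$, from there to all other singletons, and from a singleton outside $S$ to any $S\subset[n]$.

Now $f_S(\mathbf 0)=2^rf_S(\mathbf 0)$, so $f_S(\mathbf 0)=0$. Since $f_S$ is local and is a sum of functions of one variable, it follows that $f_S(\mathbf w)=\sum_{i\in S}f_S(w_i\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. Homogeneity gives (4) with $A_{S,i}=f_S(\mathbf e_i)$ and $B_{S,i}=f_S(-\mathbf e_i)$. ∎

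Two coefficients can be necessary even under (S). The family $f_S(\mathbf w)=\sum_{i\in S}|w_i|^3$ satisfies (S), (ILS) and the hypotheses of Theorem 3 with $r=3$, but its nonzero members are not of the form $\sum_{i\in S}C_{S,i}w_i^3$. So the single-coefficient conclusion of [3, Theorem 7] needs to be amended for general $r$. This does not affect Theorem 1, where differentiability at the origin forces the two one-sided slopes to agree.

## References

[1] G. Bosi, G. Sbaiz and M. Zuanon. Characterizations of continuous adequate objective functions for ordinal or interval scaled data. arXiv:2608.20074, 2026.

[2] J.-L. Marichal and R. Mesiar. Meaningful aggregation functions mapping ordinal scales into an ordinal scale: a state of the art. arXiv:0903.2434, 2009.

[3] A. Pekeč. *Hypergraph Optimization Problems: Why is the Objective Function Linear?* BRICS Report RS-96-50, University of Aarhus, 1996.

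[4] S. Pekeč. Scaling invariance and a characterization of linear objective functions. In *Algorithmic Decision Theory (ADT 2011)*, Springer, 2011.

[5] F.S. Roberts. Meaningfulness of conclusions from combinatorial optimization. *Discr. Appl. Math.*, 29:221–241, 1990.

[6] University of Minnesota, Math 4604. Week 4 homework and solutions, Problem 1, Spring 2013.
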